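# Two change-points suffice: the local power of multi-sample U-statistic processes under weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which local changes in a marginal distribution can be detected from the multiple change-point U-statistic process, for bounded antisymmetric kernels and geometrically absolutely regular observations. To first order the process carries a single score function, however many change-points it is built for. From two change-points on, it also contains a cyclic component, smaller by a factor $n^{-1/2}$. We find the joint limit of the two components and its likelihood ratio. Their continuous functionals match the best test based on the limiting sequential empirical process exactly when the change lies in an explicit Krylov subspace.

For the Wilcoxon kernel and a continuous marginal, this subspace is the whole space for independent data, and for Gaussian AR(1) data outside a countable set of coefficients. For independent data, the Mann–Whitney statistics between $m$ blocks are asymptotically sufficient for regular local changes whenever $m\to\infty$ and $m=o(n)$. Under dependence with non-vanishing long-run variances, we obtain asymptotically distribution-free tests, and a Wilcoxon test consistent against every piecewise stationary alternative whose continuous marginals are not all equal.

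## 1 Introduction

A change-point test asks whether the law of a series stays the same over the period of observation. Usually neither the number of changes nor their nature is known. A series may shift in level at one date and in dispersion at another.

Many nonparametric tests compare the observations before and after a candidate date through a two-sample U-statistic. Pettitt (1979) uses the Wilcoxon kernel, and Csörgő and Horváth (1988) use general kernels. Dehling et al. (2015) treat weakly dependent data, and Račkauskas and Wendler (2020) a changed segment. Recent contributions include Dehling, Vogel and Wendler (2026) and Liu and Liu (2026).

Local power is usually computed from the linear term of the Hoeffding decomposition, so a kernel is thought of as detecting one kind of change. Tests for arbitrary changes are built from other statistics, such as the empirical process (Inoue 2001; Sharipov, Tewes and Wendler 2016) or a family of rank scores (Antoch et al. 2008).

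Ngatchou-Wandji, Elharfaoui and Harel (2025), cited below as NEH, study the process

$$\mathcal Z_n(t_1,\dots,t_k)=n^{-3/2}\sum_{l=1}^k\ \sum_{i=[nt_{l-1}]+1}^{[nt_l]}\ \sum_{j=[nt_l]+1}^{[nt_{l+1}]}h(X_i,X_j),\qquad t_0=0,\ t_{k+1}=1.$$

They give its Gaussian limit under the null hypothesis and under local alternatives. With $h(x,y)=x-y$ they report poor power against changes in variance or autocorrelation, and attribute this to the kernel. Two questions remain. What is gained by taking $k>1$? Which changes can a given kernel detect?

We answer both for bounded antisymmetric kernels, geometric absolute regularity and finitely many changes in the marginal law.

- To first order nothing is gained. But the process with $k=2$ determines all the others, and it contains a second-order component that the process with $k=1$ lacks (Theorem 1).
- We compute the likelihood ratio of the joint limit. This gives the exact local power envelope of continuous functionals of the two components. It also identifies the changes for which nothing is lost and those for which everything is lost (Theorem 2).
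- The hidden scores can be recovered from the matrix $U$ of U-statistics between blocks, by orthonormalising $\mathbf 1,U\mathbf 1,U^2\mathbf 1,\dots$ (Theorem 3).
- For continuous marginals, the Wilcoxon kernel is not confined to location changes. It loses no local information for independent data (Theorem 4 and Corollary 1). Under dependence with non-vanishing long-run variances, it detects every fixed change of marginal (Theorem 5).

On the finest grid the Wilcoxon process trivially determines the ranks. The point of our results is that the information survives in the weak limit, and on grids that grow arbitrarily slowly.

The splitting of pairwise comparisons into a transitive and a cyclic part appears in Brown and Hettmansperger (2002) and Jiang et al. (2011). Limits of area type for degenerate antisymmetric statistics of independent data are given by Even-Zohar (2017) and Janson (2025). Giraudo (2026) proves functional limit theorems for U-statistics under absolute regularity. Theorem 1 belongs to this line of work and uses the method of Yoshihara (1976). Iterated tournament scores go back to Kendall (1955), and their orthonormalisation is the algorithm of Lanczos (1950). Our notion of efficiency under dependence is close to that of Müller (2011). To our knowledge, Theorems 2–5 and Corollary 1 are new.

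Section 2 gives the definitions and assumptions. Section 3 states the asymptotic results and Section 4 turns them into tests. Section 5 concludes, and the last section contains the proofs.

## 2 Definitions and assumptions

The observations take values in a Polish space. The kernel $h$ is measurable, with $|h|\le1$ and $h(x,y)=-h(y,x)$. For finite signed measures we write $\nu f=\int f\,d\nu$ and $h(\nu,\nu')=\iint h\,d\nu\,d\nu'$. A function evaluated at an interval, or at a pair of intervals, denotes its increment or rectangular increment.

Put $R_n(s,t)=\int_0^{ns}\!\int_0^{nt}h(X_{\lceil u\rceil},X_{\lceil v\rceil})\,dv\,du$. The *linear* and *cyclic* components are

$$\xi_n(t)=n^{-3/2}R_n(t,1),\qquad C_n(s,t)=n^{-1}\{R_n(s,t)-tR_n(s,1)+sR_n(t,1)\}.$$

At multiples of $1/n$, with $J_l=(t_{l-1},t_l]$, we have exactly

$$\mathcal Z_n(t_1,\dots,t_k)=\sum_{l=1}^k\Big\{|J_{l+1}|\,\xi_n(J_l)-|J_l|\,\xi_n(J_{l+1})+n^{-1/2}C_n(J_l,J_{l+1})\Big\}.\tag{1}$$

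For $k=1$ this is $\xi_n(t_1)$. For $k=2$ it reads

$$\mathcal Z_n(s,t)=(2t-1)\xi_n(s)+(1-2s)\xi_n(t)+2n^{-1/2}C_n(s,t),\qquad \mathcal Z_n(s,1)=\xi_n(s).$$

So the two-change process is equivalent to $(\xi_n,C_n)$, and it determines the process for every $k$. If $h(x,y)=f(x)-f(y)$, as in the simulations of NEH, then $C_n\equiv0$.

Let $\beta(d)$ be the coefficient of absolute regularity at lag $d$, with $\beta(0)=1$.

**(A1)** The sequence $(\eta_i)_{i\in\mathbb Z}$ is stationary with marginal $F$, and $\beta(d)=O(\kappa^d)$ for some $\kappa<1$.

For bounded measurable functions define the long-run covariance

$$\langle f,f'\rangle=\sum_{d\in\mathbb Z}\operatorname{Cov}(f(\eta_0),f'(\eta_d)).$$

Let $\mathbb H$ be the Hilbert space obtained by identifying functions at distance zero and completing. The kernel enters through

$$\psi(x)=\int h(x,y)\,dF(y),\qquad Af(x)=\sum_{d\in\mathbb Z}\operatorname{Cov}(h(x,\eta_0),f(\eta_d)).$$

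The map $A$ preserves bounded functions and extends to a skew-adjoint Hilbert–Schmidt operator on $\mathbb H$ (Lemma 1).

**(A2)** The rows $X_1,\dots,X_n$, whose law may depend on $n$, satisfy $\beta(d)=O(\kappa^d)$ uniformly in $n$. There are fixed $0=\tau_0<\dots<\tau_{k_0+1}=1$ such that each segment $\{X_i:n\tau_{l-1}<i\le n\tau_l\}$ is stationary, with marginal $F_{n,l}$.

**(A3)** For each $l$, $\gamma_{n,l}=\sqrt n(F_{n,l}-F)$ converges in total variation to a signed measure $\gamma_l$. There is $\mu_l\in\mathbb H$ with $\gamma_lf=\langle\mu_l,f\rangle$ for all bounded $f$. Within each segment, the law of a pair at lag $d$ converges weakly to that of $(\eta_0,\eta_d)$.

Some results also need the following condition.

**(N)** $\langle f,f\rangle>0$ for every bounded $f$ that is not $F$-almost surely constant.

The hypotheses are as follows.

- $\mathcal H_0$: $X_i=\eta_i$ for all $i$.
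- $\mathcal H_{1,n}$: (A2) and (A3) hold. This includes $\mathcal H_0$.
- $\mathcal H_1$: (A2) holds, and segment $l$ is distributed as a stretch of a fixed sequence satisfying (A1), with marginal $F_l$. The $F_l$ are not all equal.

Under $\mathcal H_{1,n}$ put $\bar\mu=\sum_l(\tau_l-\tau_{l-1})\mu_l$ and $\mu(t)=\mu_l-\bar\mu$ on $(\tau_{l-1},\tau_l]$. Write $\|\mu\|_2^2=\int_0^1\|\mu(t)\|^2dt$.

**Remark 1.** The existence of $\mu_l$ means that the Pitman efficacies $(\gamma_lf)^2/\langle f,f\rangle$ are bounded. Suppose $\langle f,f\rangle\ge c\operatorname{Var}f(\eta_0)$ for some $c>0$, as for independent or Gaussian AR(1) data. Then (N) holds, and $\mu_l$ exists whenever $d\gamma_l/dF\in L^2(F)$. This covers location and scale changes of order $n^{-1/2}$ in a Gaussian AR(1) model.

Finally, define the sequential empirical process and its tied-down version by

$$S_n(t)=n^{-1/2}\int_0^{nt}(\delta_{X_{\lceil u\rceil}}-F)\,du,\qquad Y_n(t)=S_n(t)-tS_n(1).$$

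## 3 Asymptotics

### 3.1 Results for general kernels

Let $B$ be a cylindrical Brownian bridge on $\mathbb H$: its coordinates in any orthonormal basis are independent standard bridges. Put

$$Y=B+M,\qquad M(t)=\int_0^t\mu(v)\,dv.$$

Choose orthonormal vectors $\phi_j',\phi_j''$ spanning $(\ker A)^\perp$, with $A\phi_j''=\lambda_j\phi_j'$, $A\phi_j'=-\lambda_j\phi_j''$ and $\lambda_j>0$. Let $Y_j',Y_j''$ be the corresponding coordinates of $Y$.

**Theorem 1.** *Assume (A1). Under $\mathcal H_{1,n}$, the pair $(\xi_n,C_n)$ converges in distribution, for the uniform norm, to the continuous processes*

$$\xi(t)=\langle\psi,Y(t)\rangle,\qquad C(s,t)=\langle Y(s),AY(t)\rangle=\sum_j\lambda_j\{Y_j'(s)Y_j''(t)-Y_j''(s)Y_j'(t)\}.\tag{2}$$

**Proof.** See Appendix.

By (1), the limit of $\mathcal Z_n$ is a function of $\xi$ alone, for every $k$. We now measure what $C$ adds.

Define the Krylov subspace

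$$\mathbb K=\overline{\operatorname{span}}\{\psi,A\psi,A^2\psi,\dots\}.$$

Both $\mathbb K$ and $\mathbb K^\perp$ are invariant under $A$. Hence $\mathbb H=\mathbb K\oplus\mathbb N\oplus\bigoplus_{\lambda>0}\mathbb E_\lambda$, where

$$\mathbb N=\{f:Af=0,\ f\perp\psi\},\qquad \mathbb E_\lambda=\{f\perp\mathbb K:A^2f=-\lambda^2f\}.$$

Each $\mathbb E_\lambda$ is finite-dimensional. Let $\mathbb G_\lambda$ be the compact group of its orthogonal maps that commute with $A$, with Haar probability $dO$. Write $\mu_{\mathbb K}$ and $\mu_\lambda$ for the projections of $\mu$ on $\mathbb K$ and $\mathbb E_\lambda$.

The likelihood ratio of the whole process $Y$ is

$$L(\mu)=\exp\Big\{\int_0^1\langle\mu,dY\rangle-\tfrac12\|\mu\|_2^2\Big\}.$$

The best level-$\alpha$ test based on $Y$ therefore has power $\Phi(\|\mu\|_2-z_\alpha)$, where $0<\alpha<1$ and $\Phi(z_\alpha)=1-\alpha$.

Let $\pi(\mu)$ be the supremum of the limiting powers of tests $\varphi(\xi_n,C_n)$, over continuous $\varphi$ with values in $[0,1]$ and limiting level at most $\alpha$. Here $\varphi$ may depend on $\mu$ and on the law of $(\eta_i)$. Define $\pi_1(\mu)$ in the same way for continuous functionals of $\mathcal Z_n$, with $k$ fixed.

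**Theorem 2.** *Assume (A1). The likelihood ratio of $(\xi,C)$, for $\mu$ against $0$, is*

$$\bar L(\mu)=L(\mu_{\mathbb K})\prod_{\lambda}\int_{\mathbb G_\lambda}L(O\mu_\lambda)\,dO,\tag{3}$$

*and $\pi(\mu)$ is the power of the Neyman–Pearson test based on it. Moreover:*

*(i) $\pi(\mu)=\Phi(\|\mu\|_2-z_\alpha)$ if and only if $\mu$ takes its values in $\mathbb K$.*

*(ii) $\pi(\mu)=\alpha$ if and only if $\mu$ takes its values in $\mathbb N$.*

*(iii) For every $k$, $\pi_1(\mu)\le\Phi(\|\mu_\psi\|_2-z_\alpha)$, where $\mu_\psi$ is the projection of $\mu$ on the span of $\psi$. Equality holds for $k=1$.*

**Proof.** See Appendix.

The coordinates of $Y$ in $\mathbb K$ can be estimated directly. Cut $(0,1]$ into the blocks $I_a=((a-1)/m,a/m]$, and let

$$U=\big((m/n)^2R_n(I_a,I_{a'})\big)_{a,a'\le m}$$

be the matrix of two-sample U-statistics between blocks. Apply the Gram–Schmidt procedure in $\mathbb R^m$ to $\mathbf 1,U\mathbf 1,\dots,U^p\mathbf 1$. Call the resulting unit vectors $u_0,\dots,u_p$, and put $u_r=0$ where the procedure breaks down. Set

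$$V_{n,r}(t)=\sum_{a\le mt}u_r(a).$$

Let $e_1,e_2,\dots$ be the bounded functions obtained by the same procedure in $\mathbb H$ from $\psi,A\psi,\dots$

**Theorem 3.** *Assume (A1), and fix $p\le\dim\mathbb K$.*

*(i) Let $m\to\infty$ with $m=o(n)$. Under $\mathcal H_{1,n}$, for $1\le r\le p$,*

$$\sup_t|V_{n,r}(t)-Y_n(t)e_r|\to0\quad\text{in probability}.$$

*Hence $(V_{n,r})_{r\le p}$ converges in distribution to $\big(B_r(t)+\int_0^t\langle e_r,\mu\rangle\big)_{r\le p}$, where the $B_r$ are independent standard Brownian bridges.*

*(ii) Let $m>p$ be fixed. Under $\mathcal H_0$, $(u_1,\dots,u_p)$ converges in distribution to a uniformly distributed orthonormal $p$-frame in $\mathbf 1^\perp$.*

**Proof.** See Appendix.

### 3.2 Results for the Wilcoxon kernel

In this subsection the observations are real, $h(x,y)=\operatorname{sign}(x-y)$ and $F$ is continuous. Then $\psi=2F-1$.

**Theorem 4.**

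*(i) Under (A1) and (N), $\dim\mathbb K=\infty$, and $A\mu\not\equiv0$ for every local alternative with $\mu\not\equiv0$. In particular $\pi(\mu)>\alpha$ for every such alternative.*

*(ii) If the $\eta_i$ are independent, then $\mathbb K=\mathbb H$, and $e_r(x)$ is the normalised Legendre polynomial of degree $r$ on $[0,1]$, evaluated at $F(x)$.*

*(iii) If $(\eta_i)$ is a Gaussian AR(1) sequence with coefficient $\rho$, then $\mathbb K=\mathbb H$ for all $\rho\in(-1,1)$ outside a countable set.*

**Proof.** See Appendix.

For independent data we can compare with all tests based on the sample.

**Corollary 1.** *Let $m\to\infty$ with $m=o(n)$. Suppose that the observations are independent, that the $F_{n,l}$ are differentiable in quadratic mean at $F$ with scores $\mu_l$, and that $\bar\mu=0$. Let $\Lambda_n$ be the log-likelihood ratio of the whole sample against $\mathcal H_0$. There is a sequence $p_n\to\infty$, depending only on the sequence $m$, such that*

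$$\Lambda_n=\sum_{r\le p_n}\int_0^1\langle e_r,\mu(t)\rangle\,dV_{n,r}(t)-\tfrac12\|\mu\|_2^2+o_P(1)$$

*under both hypotheses. Thus the Mann–Whitney matrix $U$ is asymptotically sufficient.*

**Proof.** Local asymptotic normality (van der Vaart 1998, Theorem 7.2), together with $\bar\mu=0$, gives

$$\Lambda_n=\sum_lY_n((\tau_{l-1},\tau_l])\mu_l-\tfrac12\|\mu\|_2^2+o_P(1).$$

Under $\mathcal H_0$, truncating the Legendre expansions of the $\mu_l$ at order $p$ causes an error whose variance tends to $0$ as $p\to\infty$, uniformly in $n$. By Theorem 3, we can choose $p_n\to\infty$ so slowly that $\sum_{r\le p_n}\sup_t|V_{n,r}(t)-Y_n(t)e_r|\to0$ in probability. The null law of this sum does not depend on $F$. Contiguity transfers the expansion to the alternative. ∎

**Remark 2.** The equality $\mathbb K=\mathbb H$ can fail under dependence. Take the Markov chain on $[0,1]$ with transition density $1+\frac23\cos4\pi(x-y)$. The functions $e^{2\pi ix}$ and $e^{4\pi ix}$ are eigenvectors of $A$ with the same eigenvalue, so no vector generates $\mathbb H$.

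## 4 Practical considerations

Theorem 3 suggests the Cramér–von Mises statistic

$$\sum_{r=1}^p\frac1m\sum_{a=1}^mV_{n,r}(a/m)^2,\qquad m\ge p+2.$$

It needs no separate estimate of a long-run variance. Critical values are obtained by replacing $U\mathbf 1,\dots,U^p\mathbf 1$ with independent standard Gaussian vectors. They are asymptotically correct both for fixed $m$ and for $m\to\infty$ with $m=o(n)$.

For the Wilcoxon kernel and continuous $F$, this holds for every $p$ under (A1) and (N). For independent data, $V_{n,1}$ is the Wilcoxon CUSUM process, and $V_{n,2}$ is asymptotically the CUSUM process of Mood's scale scores.

A second test uses only the cyclic component, through $T_n=\sup_{s,t}|C_n(s,t)|$. We calibrate it by subsampling (Politis and Romano 1994). Compute the same statistic on each of $m$ disjoint blocks of $[n/m]$ consecutive observations, and let $\hat G_n$ be the empirical distribution function of these values. Reject when $\hat G_n(T_n)>1-\alpha$.

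**Theorem 5.** *Let $m\to\infty$ with $m=o(n)$.*

*(i) Assume (A1) and $A\ne0$. The test has limiting level $\alpha$. Under $\mathcal H_{1,n}$, its limiting power is strictly larger than $\alpha$ if $A\mu\not\equiv0$, and equals $\alpha$ otherwise.*

*(ii) Take the Wilcoxon kernel. Under $\mathcal H_1$, if every segment has a continuous marginal and satisfies (N), the power tends to $1$.*

**Proof.** See Appendix.

Part (ii) includes a change of scale in a symmetric law, for which every Wilcoxon effect $h(F_l,F_{l'})$ is zero. The proof uses the fact that a change inflates the variance of $C_n$, even when its mean is unaffected.

**Remark 3.** Consider independent observations in three equal segments, with densities $1+\epsilon\{\cos(2\pi l/3)e_2+\sin(2\pi l/3)e_3\}$ on $[0,1]$. Then

$$h(F_l,F_{l'})=\epsilon^2\langle e_2,Ae_3\rangle\sin(2\pi(l'-l)/3),\qquad \langle e_2,Ae_3\rangle\neq0.$$

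So the segments beat one another in a circle, like non-transitive dice. For $\epsilon=cn^{-1/2}$ these effects are of order $1/n$. Continuous functionals of $\mathcal Z_n$ then have no power beyond their level, while $T_n$ does. For $\epsilon=o(n^{-1/2})$ no test does, since the Hellinger distance to $\mathcal H_0$ tends to zero.

## 5 Concluding remarks

Passing from one change-point to two enlarges the space of fully efficient directions from the span of $\psi$ to the Krylov space of $\psi$ under $A$. Further change-points add nothing to the process. The gain is nil for additive kernels such as $x-y$. It is complete for the Wilcoxon kernel in the cases of Theorem 4(ii)–(iii).

Under dependence, our benchmark is the sequential empirical process of the marginals. Tests using lagged observations may do better. Changes that preserve the marginal law are outside our alternatives, and we have not studied finite-sample behaviour.

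## 6 Appendix: Proofs of the results

Throughout, $c$ denotes a constant that may change from line to line.

### 6.1 Some useful results

**(R1)** Suppose that one observation is at distance at least $d$ from all other observations in a finite set. Their joint law is within $3\beta(d)$, in total variation, of the law under which that observation is independent of the others. This follows by applying the definition of $\beta(d)$ three times, as in Yoshihara (1976).

**(R2)** Let $Z\not\equiv0$ be a centred Gaussian element of a separable Banach space. Then $\|Z\|$ has a continuous distribution function, positive on $(0,\infty)$ (Bogachev 1998, Chapter 4). For $z>0$ and $x\ne0$ in the Cameron–Martin space,

$$P(\|Z+x\|\le z)<P(\|Z\|\le z).$$

Indeed, $t\mapsto P(\|Z+tx\|\le z)$ is even, log-concave and real-analytic, and it tends to $0$ at infinity. It is therefore strictly decreasing for $t\geq0$.

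**(R3)** (Rellich; see Kato 1976, II.6 and VII.3.) Consider a norm-analytic family of compact self-adjoint operators. Near any parameter value, each non-zero eigenvalue splits into finitely many analytic branches, with analytic eigenprojections.

**(R4)** (Shigekawa 1980.) A non-constant element of a finite sum of Wiener chaoses has an absolutely continuous law.

### 6.2 Preliminaries

Take increasing finite partitions that generate the Borel σ-field. Let $h^q$ be the conditional expectation of $h$, under $F\otimes F$, given the $q$-th product partition. Set it to zero on null cells. Then

$$h^q=\sum_{D,D'}c_{DD'}1_D\otimes1_{D'}$$

is antisymmetric, $|h^q|\le1$, and $h^q\to h$ in $L^2(F\otimes F)$. Its operator $A_qf=\sum c_{DD'}\langle1_{D'},f\rangle1_D$ is skew-adjoint and of finite rank.

**Lemma 1.** *Under (A1), $A_q\to A$ in Hilbert–Schmidt norm. If $\mu_0\in\mathbb H$ and a finite signed measure $\gamma$ satisfy $\gamma f=\langle\mu_0,f\rangle$ for all bounded $f$, then $A\mu_0=h(\cdot,\gamma)$.*

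**Proof.** We have

$$\langle f,f\rangle\le\sum_d\min\{\|f\|_{L^2(F)}^2,\ c\|f\|_\infty^2\beta(|d|)\}.$$

So bounded convergence in $F$-measure implies convergence in $\mathbb H$. In particular $\mathbb H$ is separable.

Let $w$ be $h^q-h^{q'}$, centred in both arguments under $F$, and let $\eta'$ be an independent copy of $\eta$. Then

$$\|A_q-A_{q'}\|_{HS}^2=\sum_{d,d'}E\,w(\eta_0,\eta_0')\,w(\eta_d,\eta_{d'}').$$

Each term is bounded by $\|w\|^2_{L^2(F\otimes F)}$ and by $c\beta(|d|\vee|d'|)$. By dominated convergence, $(A_q)$ is Cauchy.

For $(\mu_0,\gamma)$ as in the statement, $\gamma\ll F$. Hence $A_q\mu_0=h^q(\cdot,\gamma)\to h(\cdot,\gamma)$ boundedly in $F$-measure. Every bounded $f$ is such a $\mu_0$, with the measure $\Gamma f:D\mapsto\langle1_D,f\rangle$, which is finite by (A1). Since $Af=h(\cdot,\Gamma f)$, the limit of $A_q$ is $A$. ∎

For an interval $I$ of integers, put $\nu_I=\sum_{i\in I}(\delta_{X_i}-\mathcal L(X_i))$, where $\mathcal L(X_i)$ is the law of $X_i$.

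**Lemma 2.** *Let $w$ be antisymmetric with $|w|\le2$, and let $p$ be even.*

*(a) Under (A2), for intervals of integers $I,J$,*

$$E\,w(\nu_I,\nu_J)^p\le c_p(\#I\,\#J)^{p/2},\qquad E(\nu_If)^p\le c_p\|f\|_\infty^p(\#I)^{p/2}.$$

*(b) Under (A1)–(A3), for real intervals $I,J\subset[0,1]$,*

$$E\,w(S_n(I),S_n(J))^p\le c_p(|I||J|)^{p/2}.$$

*(c) Under (A1)–(A3), for each $\varepsilon>0$ there is $c_\varepsilon$ such that, for all large $q$, all $n\ge n(q)$ and all real intervals $I,J\subset[0,1]$,*

$$E\,(h-h^q)(S_n(I),S_n(J))^2\le\varepsilon|I||J|+c_\varepsilon n^{-2}.$$

*Parts (b) and (c) also hold with $Y_n$ in place of $S_n$.*

**Proof.** (a) Antisymmetry gives $w(\nu_{I\cap J},\nu_{I\cap J})=0$. So $w(\nu_I,\nu_J)$ is a sum of at most four terms involving disjoint intervals, and we may assume that $I$ lies to the left of $J$. Write $w_{ij}=w(\nu_{\{i\}},\nu_{\{j\}})$ and expand the $p$-th power.

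For a tuple $(i_1,j_1,\dots,i_p,j_p)$, let $d$ be the largest distance from an entry to the nearest other entry. Each $w_{ij}$ is centred in both arguments, so (R1) gives

$$\Big|E\prod_aw_{i_aj_a}\Big|\le c\beta(d).$$

Join entries at distance at most $d$. Every cluster has at least two entries and diameter at most $2pd$. A cluster meeting both intervals lies within $2pd$ of the right end of $I$. There are at most $p/2$ other clusters in each interval.

Hence at most $c(d+1)^{2p}(\#I\,\#J)^{p/2}$ tuples have a given value of $d$. Summing over $d$ proves the first bound. The same count with one interval proves the second.

(b) For intervals with endpoints in $n^{-1}\mathbb Z$, write

$$S_n(I)=n^{-1/2}\nu_{nI}+\sum_la_l(I)\gamma_{n,l},\qquad a_l(I)\ge0,\quad\sum_la_l(I)=|I|.\tag{4}$$

The $\gamma_{n,l}$ are bounded in total variation, so (b) follows from (a) by bilinearity.

(c) Put $w=h-h^q$, and consider first $E\,w(\nu_I,\nu_J)^2$ for disjoint intervals of integers. Choose $d_0$ so that the tuples with $d>d_0$ contribute at most $\varepsilon\,\#I\,\#J$. At most $c(d_0+1)^4\,\#I\,\#J$ tuples remain.

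Fix an integer $d_1$. If a remaining tuple has $|i_1-j_1|\le d_1$ or $|i_2-j_2|\le d_1$, then all its entries lie within $d_1+d_0$ of the right end of $I$. There are at most $c(d_1+d_0+1)^4$ such tuples.

For the others, the Cauchy–Schwarz inequality bounds each term by

$$\max_{|i-j|>d_1}Ew_{ij}^2\le\|w\|^2_{L^2(F\otimes F)}+c\max_l\|F_{n,l}-F\|_{TV}+c\beta(d_1).$$

Taking $d_1$, $q$ and $n$ large gives $E\,w(\nu_I,\nu_J)^2\le2\varepsilon\,\#I\,\#J+c_\varepsilon$.

Now use (4). Since $\gamma_l\ll F$, the numbers $w(\gamma_{n,l},\gamma_{n,l'})$ tend to $0$ as $n\to\infty$ and then $q\to\infty$. So do the $L^2(F_{n,l'})$-norms of the uniformly bounded functions $f=w(\cdot,\gamma_{n,l})$. Moreover,

$$\operatorname{Var}\nu_If\le\#I\sum_d\min\Big\{\max_{l'}\|f\|^2_{L^2(F_{n,l'})},\ c\beta(|d|)\Big\}.$$

This proves (c) for endpoints in $n^{-1}\mathbb Z$.

For general endpoints, note that $S_n(t)=\int_0^1S_n([nt+v]/n)\,dv$. Round the endpoints of $I$ and $J$ in this way, with independent $v$ and $v'$. The mean lengths are preserved, so Minkowski's and Jensen's inequalities extend (b) and (c). The statements for $Y_n$ follow from $Y_n(I)=S_n(I)-|I|S_n(1)$. ∎

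**Lemma 3.** *Assume (A1)–(A3). Jointly for finitely many bounded $f$, the processes $Y_n(\cdot)f$ converge in distribution, for the uniform norm, to $\langle f,Y(\cdot)\rangle$. If $m\to\infty$ with $m=o(n)$, the vectors $y(f)=(Y_n(I_a)f)_{a\le m}$ satisfy*

$$y(f)^\top y(f')\to\langle f,f'\rangle\quad\text{in probability}.$$

**Proof.** Within a segment, each lagged covariance of $f$ and $f'$ converges to that under $\eta$. For continuous functions this follows from (A3). For measurable ones, approximate in $L^1(F)$ and use $\|F_{n,l}-F\|_{TV}\to0$. By dominated convergence,

$$(\#I)^{-1}\operatorname{Cov}(\nu_If,\nu_If')\to\langle f,f'\rangle\tag{5}$$

when $I$ lies in one segment and $\#I\to\infty$.

Cut each segment into alternating blocks of lengths $[n^{1/3}]$ and $[n^{1/4}]$. The short blocks are negligible in $L^2$. By the coupling of Berbee (1979), the long blocks coincide with independent copies with probability tending to $1$. Their normalised sums are uniformly $O(n^{-1/6})$. Lindeberg's theorem, (4) and (5) give the finite-dimensional limits, and Lemma 2(a) with $p=4$ gives tightness.

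For the last claim, three modifications change $y(f)$ by $o_P(1)$ in Euclidean norm: replacing $Y_n$ by $S_n$, rounding the endpoints, and removing the drift in (4). We are left with an average of $m$ products $(m/n)\,\nu_If\,\nu_If'$. Its mean converges by (5). The products have bounded fourth moments by Lemma 2(a), so the covariance inequality for mixing variables makes its variance $O(1/m)$. ∎

### 6.3 Proof of Theorem 1

Bilinearity and antisymmetry give the exact identities

$$\xi_n(t)=Y_n(t)\psi+n^{-1/2}h(S_n(t),S_n(1)),\qquad C_n(s,t)=h(Y_n(s),Y_n(t)).\tag{6}$$

By Lemma 2(b) with $p=6$, the increments of $h(S_n(s),S_n(t))$ have sixth moments at most $c(|s-s'|+|t-t'|)^3$. By the Kolmogorov–Chentsov criterion, this field is tight, and so is $C_n$. Hence $\xi_n-Y_n\psi\to0$ uniformly, in probability.

Let $C_n^q$ be defined with $h^q$ in place of $h$. It is a bilinear function of finitely many processes $Y_n1_D$. By Lemma 3, it converges jointly with $Y_n\psi$ to $\langle Y(s),A_qY(t)\rangle$. By Lemma 2(c),

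$$\lim_q\limsup_nE\{C_n(s,t)-C_n^q(s,t)\}^2=0.$$

For a finite-rank operator $D$, the Gaussian fourth-moment formula gives

$$E\langle B(I),DB(J)\rangle^2\le|I||J|\{2\|D\|_{HS}^2+(\operatorname{tr}D)^2\}.\tag{7}$$

Skew-adjoint operators of finite rank have zero trace. So $D\mapsto\langle Y(s),DY(t)\rangle$ extends continuously, in $L^2$, to all skew-adjoint Hilbert–Schmidt operators. Lemma 1 now identifies the finite-dimensional limits with (2). ∎

### 6.4 Proof of Theorem 2

All the laws of $Y$ involved are equivalent, so we may work under $\mu=0$.

*Step 1: recovering the powers of $A$.* For $r\ge1$ put $C^{(r)}(s,t)=\langle Y(s),A^rY(t)\rangle$. This is well defined, since $A^r$ is of trace class for $r\ge2$. We claim that, in probability as $m\to\infty$,

$$\sum_aC(t,I_a)\langle f,Y(I_a)\rangle\to\langle Af,Y(t)\rangle,\qquad \sum_aC(s,I_a)\,C^{(r)}(I_a,t)\to C^{(r+1)}(s,t),\tag{8}$$

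for every $f\in\mathbb H$.

Truncate $A$ to its first $N$ planes $(\phi_j',\phi_j'')$. For the truncated operator, (8) holds because the quadratic covariation of $\langle f,Y\rangle$ and $\langle f',Y\rangle$ on $[0,1]$ is $\langle f,f'\rangle$.

By (7), truncation changes each increment $C^{(r)}(I,J)$ by at most $\varepsilon_N(|I||J|)^{1/2}$ in $L^2$, where $\varepsilon_N\to0$. By the Cauchy–Schwarz inequality, it changes the sums in (8) by $O(\varepsilon_N)$ in $L^1$, uniformly in $m$. This proves the claim.

By induction, all the $\langle A^r\psi,Y(t)\rangle$ and all the $C^{(r)}(s,t)$ are measurable functions of $(\xi,C)$, up to null sets. So is $\langle f,Y(t)\rangle$ for every $f\in\mathbb K$, and hence so is $L(\mu_{\mathbb K})$.

*Step 2: separating the eigenspaces.* Let $P_\lambda$ be the projection on $\ker(A^2+\lambda^2)$. The point $\lambda^2$ is isolated in the spectrum of $-A^2$. So $P_\lambda$ is a limit, in operator norm, of polynomials in $A^2$.

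Since $AY(t)$ belongs to $\mathbb H$, Step 1 shows that $\langle AY(s),P_\lambda AY(t)\rangle$ and $\langle AY(s),AP_\lambda AY(t)\rangle$ are functions of $(\xi,C)$. Subtract the known contribution of $\mathbb K$. Writing $Y_\lambda$ for the projection of $Y$ on $\mathbb E_\lambda$, we recover

$$\langle Y_\lambda(s),Y_\lambda(t)\rangle\quad\text{and}\quad\langle Y_\lambda(s),AY_\lambda(t)\rangle.$$

The map $A/\lambda$ is a complex structure on $\mathbb E_\lambda$, and $\mathbb G_\lambda$ is its unitary group. We have therefore recovered the Hermitian Gram matrix of the vectors $Y_\lambda(\tau_l)$. Two finite families with the same Gram matrix differ by a unitary map.

The integral $\int L(O\mu_\lambda)\,dO$ is a continuous $\mathbb G_\lambda$-invariant function of these vectors. It is therefore a function of their Gram matrix, and so of $(\xi,C)$.

*Step 3: the likelihood ratio.* An orthogonal map of $\mathbb H$ that commutes with $A$ and fixes $\psi$ leaves $(\xi,C)$ unchanged. Also, $(\xi,C)$ does not involve the coordinates in $\mathbb N$.

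Its law under $\mu$ is thus its law under the mixture of the drifts $\mu_{\mathbb K}+\sum_\lambda O_\lambda\mu_\lambda$, where the $O_\lambda$ are independent and Haar distributed. Under this mixture the likelihood ratio of $Y$ is (3), the product converging in $L^1$. By Steps 1 and 2 it is a function of $(\xi,C)$. It is therefore the likelihood ratio of $(\xi,C)$.

Continuous tests are dense among measurable tests in $L^1$ of the sum of the two laws. A small excess of level can be removed by multiplying the test by a constant. With Theorem 1, this shows that $\pi(\mu)$ is the Neyman–Pearson power.

*Step 4: consequences.* (i) If $\mu$ has values in $\mathbb K$, then $\bar L(\mu)=L(\mu)$.

Otherwise let $\mu'=2\mu_{\mathbb K}-\mu\ne\mu$. Reflection in $\mathbb K$ commutes with $A$ and fixes $\psi$, so every test based on $(\xi,C)$ has the same power at $\mu$ and $\mu'$. The only level-$\alpha$ test based on $Y$ with power $\Phi(\|\mu\|_2-z_\alpha)$ at $\mu$ is, up to null sets, $\{\int\langle\mu,dY\rangle>z_\alpha\|\mu\|_2\}$. Its power at $\mu'$ is strictly smaller. So it is not a function of $(\xi,C)$, and the inequality is strict.

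(ii) We have $\pi(\mu)=\alpha$ if and only if $\bar L(\mu)=1$ almost surely. Since $-\mathrm{id}\in\mathbb G_\lambda$,

$$E\bar L(\mu)^2=e^{\|\mu_{\mathbb K}\|_2^2}\prod_\lambda\int_{\mathbb G_\lambda}\cosh\Big(\int_0^1\langle O\mu_\lambda(t),\mu_\lambda(t)\rangle\,dt\Big)dO.$$

This equals $1$ exactly when $\mu_{\mathbb K}$ and all the $\mu_\lambda$ vanish.

(iii) By (1) and Theorem 1, the limit of $\mathcal Z_n$ is a function of $\xi$, and it equals $\xi$ for $k=1$. The likelihood ratio of $\xi$ is $L(\mu_\psi)$. ∎

### 6.5 Proof of Theorem 3

Let $\mathbf C=(C_n(I_a,I_{a'}))_{a,a'}$, $v_0=(\xi_n(I_a))_a$ and $v_{r+1}=\mathbf Cv_r$. If $\Pi$ is the projection on $\mathbf 1^\perp$, then

$$v_0=\sqrt n\,m^{-2}U\mathbf 1,\qquad\mathbf C=nm^{-2}\,\Pi U\Pi.$$

Hence $u_1,\dots,u_p$ are the Gram–Schmidt vectors of $v_0,\dots,v_{p-1}$.

(i) Put $\mathbf c(t)=(C_n(t,I_a))_a$, and write $|\cdot|$ for the Euclidean norm. We first show that, for bounded $f$,

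$$|\mathbf Cy(f)-y(Af)|\to0,\qquad\sup_t|\mathbf c(t)^\top y(f)-Y_n(t)Af|\to0\tag{9}$$

in probability.

For the kernel $h^q$ we have

$$\mathbf C^qy(f)=\sum_{D,D'}c_{DD'}\,y(1_D)\,\{y(1_{D'})^\top y(f)\},$$

and there is a similar formula for $\mathbf c^q(t)^\top y(f)$. So Lemma 3 gives (9) for $h^q$ and $A_q$.

By Lemma 2(b), the Frobenius norm $\|\mathbf C\|_F$ is $O_P(1)$. By Lemma 2(c) and $m=o(n)$,

$$\lim_q\limsup_nE\|\mathbf C-\mathbf C^q\|_F^2=0,\qquad\lim_q\limsup_nE|\mathbf c(t)-\mathbf c^q(t)|^2=0\quad\text{for each }t.$$

Lemma 2(b) and Minkowski's inequality give $E|\mathbf c(t)-\mathbf c(s)|^4\le c|t-s|^2$. The same bound holds for $\mathbf c^q$, uniformly in $n$, $m$ and $q$. Kolmogorov's chaining argument does not depend on the dimension. It shows that $\sup_t|\mathbf c(t)|=O_P(1)$, and that $\sup_t|\mathbf c(t)-\mathbf c^q(t)|\to0$ in probability as $n\to\infty$ and then $q\to\infty$.

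By Lemmas 1 and 3, $|y(Af-A_qf)|$ and $\sup_t|Y_n(t)(Af-A_qf)|$ vanish in the same iterated limit. Since $|y(f)|=O_P(1)$, (9) follows.

By (6) and Lemma 2(b), $|v_0-y(\psi)|=O_P(n^{-1/2})$. The first part of (9) then gives $|v_r-y(A^r\psi)|\to0$ by induction. Therefore

$$v_r^\top v_{r'}\to\langle A^r\psi,A^{r'}\psi\rangle\quad\text{in probability}.$$

The limiting Gram matrix is non-singular because $p\le\dim\mathbb K$. So the Gram–Schmidt coefficients converge.

Finally, $\sum_{a\le mt}v_0(a)=\xi_n([mt]/m)$ and $\sum_{a\le mt}v_{r+1}(a)=\mathbf c([mt]/m)^\top v_r$. By (6), the second part of (9) and tightness, $\sum_{a\le mt}v_r(a)-Y_n(t)A^r\psi\to0$ uniformly in probability. This proves (i).

(ii) By Theorem 1, $(v_0,\mathbf C)$ converges to the pair formed from the increments of $(\xi,C)$. The law of $(B(I_a))_{a\le m}$ is invariant under the orthogonal maps of $\mathbb R^m$ that fix $\mathbf 1$. The Gram–Schmidt procedure is equivariant under these maps, and they act transitively on $p$-frames in $\mathbf 1^\perp$. It remains to show that the Gram determinant of the limiting $v_0,\dots,v_{p-1}$ is almost surely non-zero.

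Take orthonormal vectors $x_1,\dots,x_p$ in $\mathbf 1^\perp$, and a drift with $M(I_a)=\theta\sum_rx_r(a)e_r$. As $\theta\to\infty$,

$$v_0/\theta\to\|\psi\|x_1,\qquad\mathbf C/\theta^2\to\sum_{r,r'}\langle e_r,Ae_{r'}\rangle\,x_rx_{r'}^\top.$$

Here $\langle e_{r+1},Ae_r\rangle>0$, and $\langle e_{r'},Ae_r\rangle=0$ for $r'>r+1$. So the rescaled vectors $v_r$ have linearly independent limits.

The determinant is thus non-zero with positive probability for large $\theta$. By equivalence of the laws, the same is true without drift. It lies in a finite sum of Wiener chaoses, so (R4) completes the proof. ∎

### 6.6 Proof of Theorem 4

For an atomless signed measure $\gamma$, we have $h(x,\gamma)=2\gamma(-\infty,x]-\gamma(\mathbb R)$. We use the following fact.

**(F)** If $\gamma$ is concentrated on a closed set on which $x\mapsto\gamma(-\infty,x]$ takes finitely many values, then $\gamma=0$.

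Indeed, this function is continuous, and it is constant on each gap of the set. Its range is therefore a finite interval of values, that is, a single point, and that point is $0$.

(i) Suppose that $\mu_0$ represents a measure $\gamma$ as in Lemma 1, and that $A\mu_0=0$. By (N), $h(\cdot,\gamma)$ is constant $F$-almost surely. By continuity it is constant on the support of $F$. Then (F) gives $\gamma=0$, so $\mu_0=0$. This applies to each $\mu(t)$ and to every bounded function.

If $\mathbb K$ were finite-dimensional, it would consist of bounded functions, and $A$ would be a bijection of it. Then $\psi=Af$ for some bounded $f$. By (N), $h(\cdot,F-\Gamma f)$ would be almost surely constant, and (F) would give $\Gamma f=F$. This is impossible, since $\Gamma f$ has total mass zero.

(ii) Here $\mathbb H=L^2_0(F)$, and $A$ is the operator $A_0f(x)=2\int_{-\infty}^xf\,dF$, modulo constants. So $A^r\psi$ is a polynomial in $F$ of degree $r+1$, with positive leading coefficient. Polynomials are dense in $L^2[0,1]$.

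(iii) We may take $F$ standard normal. Then $\langle f,f'\rangle=(f,\Gamma_\rho f')_{L_0^2(F)}$, where $\Gamma_\rho$ multiplies the Hermite polynomial of degree $j\ge1$ by $(1+\rho^j)/(1-\rho^j)$. The operators $W_\rho=\Gamma_\rho^{1/2}$ are boundedly invertible and norm-analytic on $(-1,1)$.

Since $A=A_0\Gamma_\rho$, the pair $(iA,\psi)$ is unitarily equivalent, after complexification, to $(H_\rho,W_\rho\psi)$, where

$$H_\rho=iW_\rho A_0W_\rho.$$

This operator is compact, self-adjoint and injective. Hence $\mathbb K=\mathbb H$ provided that its eigenvalues are simple and no eigenvector is orthogonal to $W_\rho\psi$. Both conditions hold at $\rho=0$. There the eigenvectors are $e^{2\pi ijF}$ for $j\ne0$, with eigenvalues $1/(\pi j)$.

We have $H'=W'W^{-1}H+HW^{-1}W'$. So along any branch given by (R3),

$$|\lambda'(\rho)|\le2\|W_\rho'W_\rho^{-1}\|\,|\lambda(\rho)|.$$

At an endpoint of its domain inside $(-1,1)$, a branch therefore has a finite non-zero limit. By (R3) at that endpoint, it continues analytically, together with its eigenprojection.

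Every eigenvalue thus lies on a branch defined on all of $(-1,1)$. By simplicity at $\rho=0$, these branches $\lambda_j$ are indexed by $j\ne0$ and have rank-one projections $P_j$. The analytic functions $\lambda_j-\lambda_{j'}$, for $j\ne j'$, and $\|P_j(\rho)W_\rho\psi\|^2$ do not vanish at $0$. Together they have only countably many zeros. ∎

### 6.7 Proof of Theorem 5

(i) Write the series in (2) as $Q(Y',Y'')$, which is bilinear in the independent families $Y'=B'+M'$ and $Y''=B''+M''$. Under $\mu=0$ its terms are independent and symmetric, and its sum is continuous. By the Itô–Nisio theorem it converges uniformly, almost surely. By equivalence of the laws, the same holds under every drift considered here.

Given $Y''$, the field $Q(B',Y'')$ is a centred Gaussian element of the space of continuous functions. It is non-zero since $A\ne0$, and $Q(M',Y'')$ lies in its Cameron–Martin space. By (R2), the null distribution function $G$ of $T=\sup|C|$ is continuous.

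Take $z>0$ with $G(z)=1-\alpha$. Apply (R2) conditionally on $Y''$, and then conditionally on $B'$. This gives

$$P\big(\|Q(Y',Y'')\|_\infty\le z\big)\le P\big(\|Q(B',Y'')\|_\infty\le z\big)\le P\big(\|Q(B',B'')\|_\infty\le z\big)=1-\alpha.\tag{10}$$

Suppose $M_j'(s)\ne0$ for some $j$ and $s$. For $s<t<1$, the variable $Q(M',Y'')(s,t)$ is Gaussian with positive variance. So $Q(M',Y'')\ne0$ almost surely, and the first inequality in (10) is strict. In the same way, the second is strict if $M''\not\equiv0$. Finally, $M'\equiv M''\equiv0$ if and only if $A\mu\equiv0$.

It remains to treat the calibration. All but at most $k_0$ blocks lie inside a segment. Such a block is a row of length $b=[n/m]\to\infty$, and $\sqrt b\,(F_{n,l}-F)\to0$. The proof of Theorem 1 applies to it with zero drift, so $E\hat G_n(x)\to G(x)$. By mixing, $\operatorname{Var}\hat G_n(x)=O(1/m)$.

Hence $\hat G_n\to G$ uniformly, in probability. The event $\{G(T)=1-\alpha\}$ is null under $\mu=0$, and so under $\mu$. The power therefore converges to $P(T>z)$, and (10) proves (i).

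(ii) Choose $l,l'$ with $F_l\ne F_{l'}$, and put $f=h(F_l-F_{l'},\cdot)$. By (F), $f$ is not almost surely constant under at least one of $F_l$ and $F_{l'}$. Suppose that this is $F_l$. By (N), the long-run variance $\sigma^2$ of $f$ in segment $l$ is positive.

For a small $\delta>0$, take disjoint intervals $I,J,J'$ in segment $l$ and an interval $I'$ in segment $l'$, each consisting of $N=[\delta n]$ integers. Define

$$D_n=C_n(I/n,J/n)-C_n(I'/n,J/n)-C_n(I/n,J'/n)+C_n(I'/n,J'/n).$$

Then $|D_n|\le16T_n$. By (6) and Lemma 2(a),

$$D_n=\frac1n\,h\big(N(F_l-F_{l'})+\nu_I-\nu_{I'},\ \nu_J-\nu_{J'}\big)=\frac Nn(\nu_J-\nu_{J'})f+O_P(1).$$

By Lemma 3 applied to segment $l$, $n^{-1/2}D_n$ converges to $\mathcal N(0,2\delta^3\sigma^2)$. So $T_n\to\infty$ in probability.

The statistics of the blocks lying inside a segment are uniformly tight, by Theorem 1 applied to that segment. Hence $\hat G_n(T_n)\to1$ in probability. ∎
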